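# A short proof of ordered decoding in semi-Markov chains with identical log-concave durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main coherency result of Cuvillier and Cont for real-time alignment. Consider a linear semi-Markov chain, started in its first state, whose states share a log-concave duration distribution (as usual, with no gaps in its support). If the observation does not discriminate between states, the Forward estimator decodes all of them in order. We give a short, self-contained proof that follows only the signs of differences between consecutive state probabilities. It uses no hazard rates, determinants, limits of likelihood ratios or preservation theorems for log-concavity. We also show that the conclusion holds however ties are broken.

## 1. INTRODUCTION

A score follower listens to a performance and reports at each instant which event of the score is being played. When successive events sound alike, it has to rely on its model of their durations. It should then still move through the score without skipping an event or returning to an earlier one. This is not automatic: the hidden process moves forward one state at a time, but its most likely state need not.

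Cuvillier and Cont [1] studied the temporal coherency of hidden semi-Markov models through two criteria. The first concerns the merging of states and reduces to a convolution identity. The second concerns the question above and leads to their main result [1, Proposition 4]: identical log-concave durations guarantee ordered decoding. They sketch a proof based on the monotonicity and divergence of likelihood ratios. Such monotonicity properties belong to the theory of total positivity [5, 6, 7].

Our proof rests on two remarks. First, the estimator only needs to know when each state overtakes its predecessor, so signs are enough. Second, if a fictitious state occupies all times before the start, then the whole chain obeys a single recursion, and induction along it has a trivial base case. The inductive step is the classical single-crossing argument associated with Karlin and Rubin [4], which we carry out in full.

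Section 2 fixes the notation. Section 3 records the routine verification of the first criterion and is not used afterwards. Section 4 proves the main theorem and compares the proof with earlier arguments. Section 5 illustrates the role of the hypotheses.

## 2. BACKGROUND & NOTATION

A linear semi-Markov chain visits states $1,2,\dots$ in turn and stays in them for independent durations. The duration of state $j$ has distribution $d_j$ on $\{1,2,\dots\}$ and survivor function $D_j(u)=\sum_{v\ge u}d_j(v)$ for $u\ge1$. Both are set to zero for $u\le0$. Given the states, the observations $o_t$ are independent, with probability density or mass function $b_j$ in state $j$.

Up to a normalization common to all states, the Forward quantities for occupying and for leaving state $j$ at time $t\ge1$ are

$$
F_j(t)=\sum_{u=1}^{t}e_j(t-u)\,D_j(u)\prod_{r=t-u+1}^{t}b_j(o_r),\qquad
F^o_j(t)=\sum_{u=1}^{t}e_j(t-u)\,d_j(u)\prod_{r=t-u+1}^{t}b_j(o_r).
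$$

Here $e_j(0)=\pi(j)$ is the initial probability. For $t\ge1$, the entrance quantities are $e_1(t)=0$ and $e_{j+1}(t)=F^o_j(t)$.

On a chain with $J\le\infty$ states, the Forward estimator is

$$
\hat s_t=\arg\max_{j\le J}F_j(t).
$$

It is defined whenever these quantities are not all zero. Ties go to the earliest state, in agreement with the inequalities of [1, Section 4.2]. Section 4.3 removes this convention.

## 3. CRITERION 1: AGGREGATES OF STATES

Feed the same entrance sequence $e(t)\ge0$, $t\ge1$, to a state $B$ and to the first state of a linear aggregate $(B_1,\dots,B_N)$. We call the two *equivalent* if $F_B=\sum_iF_{B_i}$ and $F_B^o=F^o_{B_N}$ for every such sequence and all observations. For densities, equalities are understood almost everywhere. With this reading, [1, Proposition 1] is the following statement.

**Proposition 1.** *In the model of Section 2, equivalence holds if and only if $b_{B_i}=b_B$ and $\pi(B_i)=\pi(B)\delta_{1,i}$ for all $i$, and $d_B=d_{B_1}*\dots*d_{B_N}$.*

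*Proof.* Under these conditions, the observation weight of a visit does not depend on how it is split among the $B_i$, and its total duration has law $d_B$. Summing over the splittings gives equivalence.

Conversely, the Forward quantities are affine in $e$, so the contributions of a unit entrance must agree. Integrating its exit contribution over the observations gives the convolution identity. The shortest possible visit has only one splitting, and taking one-observation marginals of its weight gives $b_{B_i}=b_B$. Now take $e=0$. Initial mass in some $B_i$ with $i>1$ would allow an exit earlier than $B$ permits, so there is none. Occupancy at time $1$ then gives $\pi(B_1)=\pi(B)$. ∎

## 4. CRITERION 2: ORDERED DECODING UNDER NON-DISCRIMINATIVE OBSERVATION

### 4.1. Identical log-concave durations

From now on the chain starts in state $1$, all the $b_j$ are equal, and all states have the same duration distribution $d$. The observation factors cancel, which leaves

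$$
F_1=D,\qquad F_{j+1}=d*F_j .
$$

We use these formulas for all $j\ge1$, whatever the value of $J$. Thus $F_j(t)$ is the probability that the infinite chain is in state $j$ at time $t\ge1$, and $F_j(t)=0$ for $t\le0$.

**Definition 1.** The distribution $d$ is *log-concave* if its support is an interval of integers $I$, with endpoints $1\le\alpha\le\beta\le\infty$, and $d(u)^2\ge d(u-1)d(u+1)$ for all $u$.

The condition on the support is standard. It is not displayed in [1], but the result is false without it (Section 5).

The definition says that $d(u+1)/d(u)$ is non-increasing on $I$. Multiplying consecutive ratios shows that, on $I$,

$$
u\mapsto\frac{d(u+k)}{d(u)}\quad\text{is non-increasing if }k\ge0\text{ and non-decreasing if }k\le0. \tag{1}
$$

Since $d$ is summable, some ratio $d(u+1)/d(u)$ is less than $1$. The tail of $d$ therefore decays at least geometrically, and its mean is finite.

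### 4.2. The main theorem

Let $t_0=1$. For $j\ge1$, let $t_j$ be the first time at which $F_{j+1}(t)>F_j(t)$.

**Theorem 1.** *In the setting of Section 4.1, suppose that $d$ is log-concave. Then the times $t_0<t_1<t_2<\cdots$ are finite and strictly increasing, and every state $j$ satisfies*

$$
\hat s_t=j\qquad\text{for } t_{j-1}\le t<t_j .
$$

*If $J$ is finite, then $\hat s_t=J$ at every time $t\ge t_J$ at which it is defined. Hence all states are decoded, in their order.*

*Proof.* Introduce a fictitious state by setting $F_0(t)=1$ for $t\le0$ and $F_0(t)=0$ for $t\ge1$. Since $D(t)=\sum_{v\le0}d(t-v)$ for $t\ge1$, the identity $F_j(t)=(d*F_{j-1})(t)$ now holds for all $j,t\ge1$. The differences $\Delta_j=F_{j+1}-F_j$ therefore satisfy

$$
\Delta_j(t)=\sum_{v\in\mathbb Z}d(t-v)\,\Delta_{j-1}(v)\qquad(j,t\ge1). \tag{2}
$$

For every $j\ge0$, the time $t_j$ is the first integer at which $\Delta_j$ is positive.

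*Each state is overtaken in turn.* For $j\ge1$, the sequences $F_j$ and $F_{j+1}$ have the same finite sum, namely the mean of $d$. They are different, because their supports start at different times. So $t_j$ is finite. A positive sum in (2) needs a positive term, whence $t_j\ge t_{j-1}+\alpha$.

*An overtaken state never recovers.* We show by induction on $j$ that

$$
t\ge t_j\quad\Longrightarrow\quad F_j(t)<F_{j+1}(t)\ \text{ or }\ F_j(t)=0. \tag{3}
$$

This is trivial for $j=0$. Let $j\ge1$ and $m=t_{j-1}$. Then $\Delta_{j-1}(v)\le0$ for $v<m$ by definition, and $\Delta_{j-1}(v)\ge0$ for $v\ge m$ by induction. For $t-m\in I$, divide (2) by $d(t-m)$:

$$
\frac{\Delta_j(t)}{d(t-m)}=\sum_{v\in\mathbb Z}\Delta_{j-1}(v)\,\frac{d(t-v)}{d(t-m)}. \tag{4}
$$

By (1), the fraction on the right is non-increasing in $t$ when $v<m$, and non-decreasing when $v\ge m$. So **every term of (4) is non-decreasing in $t$**. As $\Delta_j(t_j)>0$, we get $\Delta_j(t)>0$ whenever $t_j\le t\le m+\beta$.

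If $t>m+\beta$, only times $v>m$ have positive weight in (2), so no term is negative. If moreover $F_j(t)>0$, then $F_{j-1}(v)>0$ at one of these times, and the corresponding term is positive by induction. This proves (3).

*Conclusion.* Let $t_{j-1}\le t<t_j$. By (3), no state $i<j$ is a maximizer. For $i\ge j$ we have $t<t_i$, so $F_j(t)\ge F_{j+1}(t)\ge\cdots$. Hence $\hat s_t=j$. If $J$ is finite and $t\ge t_J$, then (3) likewise excludes every state $i<J$. ∎

### 4.3. Other tie-breaking rules

Theorem 1 is now proved. The following complement shows that our convention on ties is immaterial.

**Proposition 2.** *Under the hypotheses of Theorem 1, if $F_j(t)=F_{j+1}(t)>0$, then $t_{j-1}<t=t_j-1$. Consequently, every choice of maximizers decodes all states in their order.*

*Proof.* We use induction on $j$, there being no positive tie for $j=0$. For $j\ge1$, the support of $F_j$ is given by $(j-1)\alpha<t\le j\beta$. A tie thus forces $j\alpha<t\le j\beta$, and in particular $\alpha<\beta$.

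The times $v=t-\alpha$ and $v=t-\alpha-1$ have positive weight in (2). Both lie in $[(j-1)\alpha,j\beta]$, where $F_{j-1}+F_j>0$. By induction, $\Delta_{j-1}$ cannot vanish at both. The sum (2), being zero, therefore contains terms of both signs. With $m=t_{j-1}$, this gives $\alpha\le t-m<\beta$.

So (4) applies at both $t$ and $t+1$. Between these two times, its term of index $v=t+1-\alpha$ passes from zero to a positive value. Indeed $v>m$ and $F_j(v)>0$, so $\Delta_{j-1}(v)>0$ by (3). Hence $\Delta_j(t+1)>0$. Since (3) also gives $t<t_j$, we obtain $t=t_j-1$.

For $t_{j-1}\le t<t_j$, the set of maximizers is therefore $\{j\}$, with one possible exception: it may be $\{j,j+1\}$ at the last instant of this interval, provided that instant is not also the first. ∎

### 4.4. Comparison with earlier arguments

The sketch in [1] has three steps. Each is replaced here by something more elementary.

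- **The ratio $F_{j+1}/F_j$ is non-decreasing.** The standard completion first shows that log-concavity implies an increasing hazard rate and deduces the two-state case. It then propagates that case by the composition formula for $2\times2$ determinants [7]. Here the fictitious state removes the first two stages, and the termwise monotonicity of the single sum (4) replaces the third. No shape property of $D$ or of an individual $F_j$ is needed.
- **The ratio tends to infinity.** This requires a comparison of the tails of successive convolutions. We use only that $F_j$ and $F_{j+1}$ have the same sum.
- **The inequality $F_{j+1}(t)<F_j(t)$ implies $F_{j+2}(t)<F_{j+1}(t)$.** We use only that a positive sum has a positive term. This gives the strict inequality $t_{j-1}<t_j$, which is what excludes skipped states in discrete time.

The individual devices have a history.

- Dividing a kernel by its value at a sign change, as in (4), is the classical argument for monotone likelihood ratios [4]. It is the simplest case of variation diminishing [7].
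- Karlin and Proschan [5] and Karlin [6] established total positivity for convolution powers and first-passage probabilities. These are the closest classical results, and (3) is a weak form of such a property. In their setting, $F_0$ is the natural boundary value for a first-passage recursion.
- Foldes and Major [8] prove a related log-concavity inequality for arrays of repeated convolutions, using the preservation of log-concavity under convolution. Vatter [9] uses a first-step decomposition and a weighted average, in a similar spirit, for a different problem.
- Cuvillier continued the study of coherency in [2, 3]. We have not consulted the full texts of these two works, so the comparison above is with [1] and the total positivity argument.

Our contribution is the reduction of the whole decoding theorem to the signs in the single recursion (2).

## 5. EXAMPLES & COUNTEREXAMPLES

**Usual laws.** Theorem 1 covers the Poisson law conditioned to be positive, as recommended in [1], when it is shared by all states. For the geometric law $d(u)=p(1-p)^{u-1}$, the state probabilities are binomial and $t_j=\lfloor j/p\rfloor+1$. Taking $p=1/2$ shows that the ties of Proposition 2 do occur.

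**Gaps in the support.** The law $d(1)=3/5$, $d(4)=2/5$ satisfies $d(u)^2\ge d(u-1)d(u+1)$ for every $u$. The state probabilities are $(2,3)/5$ at time $2$ and $(10,6,9)/25$ at time $3$. The decoded sequence thus begins $1,2,1$, so the support condition cannot be omitted from Definition 1.

**Increasing hazard rate.** Let $d$ be the law of $\min(G,11)$, where $G$ is geometric with $p=1/5$. Its hazard rate is non-decreasing. At time $11$ the state probabilities are binomial, proportional to

$$
1,\ \tfrac52,\ \tfrac{45}{16},\ \tfrac{15}{8},\ \dots
$$

At time $12$ they are binomial except that the mass of state $1$ has moved to state $2$, so they are proportional to

$$
0,\ \tfrac{15}{4},\ \tfrac{55}{16},\ \tfrac{165}{64},\ \dots
$$

The estimator returns from state $3$ to state $2$. Log-concavity therefore cannot be weakened to an increasing hazard rate.

## 6. CONCLUSION & PERSPECTIVES

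For identical log-concave durations and non-discriminative observation, ordered decoding follows from one recursion. Equality of total masses makes every overtaking happen, positive durations put the overtakings in strict order, and log-concavity makes them permanent.

Like [1, Proposition 4], the theorem concerns the order of the decoded states. It does not say that the decoded durations $t_j-t_{j-1}$ equal the nominal durations of the score. Recursion (2) may be a useful starting point for estimating the difference.
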